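\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\dd}{{\rm d}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title[Blow-up and gauge dependence of kernel regression]{On blow-up and gauge dependence of kernel regression in the McKean--Pontryagin minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The McKean--Pontryagin minimum principle of Opper and Reich uses a gauge freedom to decouple states from co-states, and a small diffusion $\sigma$ to select viscosity solutions. We ask how small $\sigma$ can be when the co-states are differentiated by kernel regression with bandwidth $h$, as in their particle implementation. For a scalar periodic problem without drift or running cost, and for finely and evenly spaced particles, the threshold is of order $h$. Below it, the time-continuous particle equations blow up for the terminal cost $1+\cos x$, on every horizon long enough for the value function to develop a kink. This holds for all even Schwartz kernels of unit mass and all values of the Schr\"odinger bridge parameter. Above it, the Gaussian kernel with a matched bridge parameter converges. A related obstruction is proved for arbitrary scalar ensembles and regressions of bounded slope. The threshold is not gauge invariant. If the particles of the periodic problem follow independent Brownian motions, Gaussian regression recovers the viscosity solution with $\sigma=0$, as first the ensemble size tends to infinity and then $h$ to zero.
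\end{abstract}

\maketitle

\section{Introduction}

Let a scalar state be steered according to
\begin{equation}\label{eq:SDE}
\dd {\rm X}_t=b({\rm X}_t)\,\dd t+U_t\,\dd t+\sqrt\sigma\,\dd B_t
\end{equation}
at the cost
\begin{equation}\label{eq:cost}
J_T=\mathbb E\left[\int_0^T\frac12U_t^2\,\dd t+f({\rm X}_T)\right].
\end{equation}
Here $B_t$ is a Brownian motion and $\sigma\ge0$. The optimal feedback is $-\partial_xv_t$, where the value function $v_t$ solves the Hamilton--Jacobi--Bellman (HJB) equation. For $\sigma=0$ it typically has kinks and is a viscosity solution \cite{CL83}.

Opper and Reich \cite{OR} compute $\partial_xv_t$ from mean-field equations for states and co-states. These contain a gauge variable that moves the states without affecting the feedback \cite[Theorem 3.3]{OR}. One choice of gauge reduces the problem to a single forward and a single backward integration, even for $\sigma=0$. They propose to reach viscosity solutions by taking $\sigma$ small. Their implementation approximates the diffusion by a discrete Schr\"odinger bridge with parameter $\varepsilon$, and the Hessian of $v_t$ by Nadaraya--Watson regression with bandwidth $h$. Both approximations are used again in \cite{OR2}.

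In this paper, we determine how far $\sigma$ can be reduced in this implementation. Our model problem has $b=0$, a periodic cost $f$, and evenly spaced particles. We prove that the co-states become infinite in finite time when $\sigma$ is below a small multiple of $h$, although the exact co-states are bounded by $\|f'\|_\infty$ (Theorem \ref{thm:blowup}). More particles, a higher order kernel, or another $\varepsilon$ do not remove this restriction. The order $h$ is sharp (Theorem \ref{thm:monotone}). For general drifts, ensembles and regressions, we give conditions under which the computed control cannot leave the basin of $f$ selected by the uncontrolled dynamics (Theorem \ref{thm:trap}). Finally, we show that the threshold is a property of the gauge. In a Brownian gauge, the regression error becomes dissipative and selects the viscosity solution with no diffusion in the control problem at all (Theorem \ref{thm:brownian}).

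The closest earlier work concerns Burgers' equation. With a nearest neighbor stencil and no diffusion, our model scheme is the central difference scheme of Goodman and Lax \cite{GL88}. Its logarithmic invariant is classical, as is the instability of such schemes near sign changes \cite{Fornberg}. The condition $\sigma\gtrsim h$ is the analogue of the usual cell P\'eclet condition, which is sufficient for monotonicity. Theorem \ref{thm:blowup} shows that here it is necessary for the mere existence of a solution, with fixed smooth data and with $h$ much larger than the particle spacing. Wrong limits of non-conservative schemes are studied in \cite{HL94}. For conservation laws with a mollified velocity, failure of the local limit and its restoration by viscosity are studied in \cite{CCS19,CDKP21}. In stochastic control, decoupling is known to be harmful when the forward process misses the relevant states \cite{AAO}. That is not the mechanism here, since our model ensemble covers the state space uniformly.

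A Brownian gauge is suggested formally in \cite[Remark 3.5]{OR}, and co-states are regressed along time-reversed diffusions in \cite{MT24}. In both cases the noise is that of the control problem, whereas ours is artificial. The dissipation it creates resembles spectral viscosity and hyperviscosity \cite{Tadmor89,Tadmor04}. Our convergence proof uses an interaction functional of the kind found in \cite{GP13} and, as in \cite{GO05}, the single entropy criterion of \cite{Panov,DOW}.

Section \ref{sec:background} recalls the particle equations. The lower bounds are proved in Section \ref{sec:lower} and the matching convergence result in Section \ref{sec:upper}. Section \ref{sec:brownian} treats the Brownian gauge.

\section{Mathematical background}\label{sec:background}

For (\ref{eq:SDE})--(\ref{eq:cost}), the McKean--Pontryagin equations \cite[(34)]{OR} read
\begin{equation}\label{eq:MP}
\dot X_t=b(X_t)-P_t-\beta_t,\qquad
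-\dot P_t=b'(X_t)P_t+\frac\sigma2y_t''(X_t)+y_t'(X_t)\beta_t,
\end{equation}
subject to $P_t=y_t(X_t)$ and $y_T=f'$. For smooth solutions, $y_t=\partial_xv_t$ for every gauge $\beta_t$ that generates a smooth invertible flow. The \emph{decoupling gauge} is $\beta_t=-P_t+\frac\sigma2\partial_x\log\rho_t(X_t)$, where $\rho_t$ is the density of $X_t$. This is \cite[(38)]{OR} with zero reference control. Its approximation by $M$ particles \cite[Sections 6.2 and 7.1]{OR} is
\begin{subequations}\label{eq:particles}
\begin{align}
\dot X^i_t&=b(X^i_t)-\sum_jm_t^{ij}(X^j_t-X^i_t),\\
-\dot P^i_t&=\bigl(b'(X_t^i)-H^i_t\bigr)P^i_t+\sum_jm^{ij}_tP^j_t,\qquad P_T^i=f'(X_T^i).
\end{align}
\end{subequations}
Here $m_t=(\Pi_t-I)/\varepsilon$, where
\[
\Pi^{ij}_t=a^i_ta^j_t\exp\bigl(-(X_t^i-X_t^j)^2/(2\varepsilon\sigma)\bigr)
\]
and the $a_t^i>0$ make $\Pi_t$ doubly stochastic. We set $m_t=0$ if $\sigma=0$. The Hessian estimate is $H_t^i=\breve y_t'(X_t^i)$, with
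\begin{equation}\label{eq:NW}
\breve y_t(x)=\frac{\sum_jK\bigl((x-X_t^j)/h\bigr)P_t^j}{\sum_jK\bigl((x-X_t^j)/h\bigr)}.
\end{equation}
In \cite{OR}, $K$ is the standard Gaussian, $h^2$ is called $\delta$, and $\breve y_t'$ is evaluated by a difference quotient tied to the time step. We study the time-continuous equations.

Our \emph{model problem} has $b=0$ and a smooth, non-constant cost $f$ on $\T=\mathbb R/2\pi\mathbb Z$. All kernels are periodized. The particles are placed on $\Gamma=\Delta\mathbb Z$, $\Delta=2\pi/M$, where they remain by symmetry. In the reversed time $\tau=T-t$, the co-states form a periodic function $p_\tau$ on $\Gamma$ that solves
\begin{equation}\label{eq:model}
\partial_\tau p=-p\,Dp+\cM p,\qquad p_0=f'.
\end{equation}
Since the denominator of (\ref{eq:NW}) has zero derivative on $\Gamma$, the two operators are
\begin{align*}
Dg(x)&=\sum_{z\in\Gamma}d(z)g(x-z),& d(z)&=\frac{K'(z/h)}{h\sum_{z'\in\Gamma}K(z'/h)},\\
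\cM g(x)&=\frac1\varepsilon\sum_{z\in\Gamma}J(z)\bigl(g(x+z)-g(x)\bigr),& J(z)&=\frac{e^{-z^2/(2\varepsilon\sigma)}}{\sum_{z'\in\Gamma}e^{-z'^2/(2\varepsilon\sigma)}}.
\end{align*}
By Poisson summation, a Gaussian sum over a shifted lattice is largest for zero shift. Completing the square gives $\sum_zJ(z)e^{\lambda z}\le e^{\lambda^2\varepsilon\sigma/2}$, and hence
\begin{equation}\label{eq:variance}
\sum_zJ(z)z^2\le\varepsilon\sigma.
\end{equation}

The target of the computation is $y^0_\tau=\partial_xv_{T-\tau}$, where $v$ is the viscosity solution for $\sigma=0$. Equivalently, $y^0$ is the entropy solution of $\partial_\tau y+\partial_x(y^2/2)=0$ with initial value $f'$.

\section{Lower bounds on the diffusion}\label{sec:lower}

The first two subsections concern the model problem under the following hypotheses.

\begin{assumption}\label{ass}
The kernel $K$ is an even Schwartz function with $\int K=1$; it may change sign. The cost $f$ is even, $f'<0$ on $(0,\pi)$, and $f''(0)<0<f''(\pi)$.
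\end{assumption}

\subsection{A weight function}

We will follow a weighted mean of $\log|p|$ over $\Gamma_+=\Gamma\cap(0,\pi)$. Advection increases this mean if the weight is decreasing. To control the diffusion, however, the weight must vanish at the origin. We reconcile the two requirements by cutting a notch that is too narrow for the regression to see.

Put $s(x)=2|\sin(x/2)|$ and, for $0<r\le1$,
\[
g_r=\frac{r}{\sqrt{r^2+s^2}}-\frac r{\sqrt{r^2+4}},\qquad\text{so that}\qquad g_r'=-\frac{r\sin x}{(r^2+s^2)^{3/2}}.
\]
Let $\alpha=-\sum_zz\,d(z)$. This is a quotient of Riemann sums, and $\alpha\to1$ as $\Delta/h\to0$.

\begin{lemma}\label{lem:weight}
There are constants $R\ge1$, $\theta,c_0\in(0,1)$ and $C$, depending only on $K$, with the following property. If $Rh\le a\le1$ and $\Delta\le c_0h$, then
\[
\varphi=(g_a+g_{Rh})\chi^2,\qquad \chi(x)=\min\bigl\{1,\operatorname{dist}(x,2\pi\mathbb Z)/(\theta h)\bigr\},
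\]
vanishes at $0$ and $\pi$ and satisfies
\begin{equation}\label{eq:weight}
-D\varphi\ge(\alpha-Ch/a)\,|g_a'|\ \text{ on }\Gamma_+,\qquad \int_0^\pi\bigl|(\sqrt\varphi)'\bigr|^2\dd x\le\frac Ch.
\end{equation}
\end{lemma}

\begin{proof}
Take $\Delta/h$ so small that $\alpha\ge3/4$ and $\sum_zK(z/h)\ge h/(2\Delta)$. Then, for all real $z$,
\begin{equation}\label{eq:d}
|d(z)|+h|d'(z)|\le C\Delta h^{-2}(1+|z|/h)^{-8}.
\end{equation}
We first show that
\begin{equation}\label{eq:relative}
|Dg_r-\alpha g_r'|\le C(h/r)|g_r'|\qquad(h\le r\le1).
\end{equation}
Let $G=(r^2+s^2)^{-3/2}$ and $G_\pm=G(x\pm\xi)$ for $\xi\ge0$. The function $\sqrt{r^2+s^2}$ is $1$-Lipschitz and at least $r$. Thus $G_\pm/G(x)$ lies between $(1+\xi/r)^{-3}$ and $(1+\xi/r)^3$. Since $s^2(x+\xi)-s^2(x-\xi)=4\sin x\sin\xi$, we also have
\[
|G_+-G_-|\le6r^{-2}\max(G_+,G_-)\,|\sin x\sin\xi|.
\]
Inserting these bounds into
\[
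g_r'(x+\xi)+g_r'(x-\xi)=-r\sin x\cos\xi\,(G_++G_-)-r\cos x\sin\xi\,(G_+-G_-)
\]
gives
\[
|g_r'(x+\xi)+g_r'(x-\xi)-2g_r'(x)|\le C(\xi/r)(1+\xi/r)^4|g_r'(x)|.
\]
As $d$ is odd,
\[
(Dg_r-\alpha g_r')(x)=-\sum_{z>0}d(z)\int_0^z\bigl(g_r'(x+\xi)+g_r'(x-\xi)-2g_r'(x)\bigr)\dd\xi,
\]
and (\ref{eq:relative}) follows from (\ref{eq:d}). Fix $R$ so large that $-Dg_{Rh}\ge\frac12|g_{Rh}'|$ on $(0,\pi)$.

Next consider the notch $N=(g_a+g_{Rh})(1-\chi^2)$, and assume $\Delta\le\theta h$. It is even, takes values in $[0,2]$, and is non-zero at no more than $3\theta h/\Delta$ lattice points per period. On $\Gamma$, the function $DN$ agrees with the smooth, odd, periodic function $A(x)=\sum_{z\in\Gamma}d(x-z)N(z)$. By (\ref{eq:d}),
\[
|A(x)|+h|A'(x)|\le C\theta h^{-1}(1+x/h)^{-3}\qquad(0\le x\le\pi).
\]
Use the bound on $A$ on $[h,\pi/2]$. On the rest of $[0,\pi]$, use the bound on $A'$ together with $A(0)=A(\pi)=0$. This gives
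\[
|A(x)|\le C\theta h^{-2}(1+x/h)^{-3}\sin x\le C\theta R^2|g_{Rh}'(x)|.
\]
Fix $\theta$ with $C\theta R^2\le1/2$. Then $-D\varphi=-Dg_a-Dg_{Rh}+DN\ge-Dg_a$ on $\Gamma_+$, and (\ref{eq:relative}) yields the first claim.

Finally, $|g_r'|^2/g_r$ is bounded by $Cr(r+x)^{-3}$ on $(0,\pi/2)$ and by $Cr$ on $(\pi/2,\pi)$. Its integral is at most $C/r$. The integral in (\ref{eq:weight}) is therefore at most $C\bigl(a^{-1}+(Rh)^{-1}+(\theta h)^{-1}\bigr)$.
\end{proof}

\subsection{Blow-up of the co-states}

\begin{theorem}\label{thm:blowup}
Let Assumption \ref{ass} hold and let $T>1/|f''(0)|$. There is $c>0$, depending only on $K$, $f$ and $T$, such that for
\[
h\le c,\qquad\Delta\le ch,\qquad0\le\sigma\le ch,
\]
and every $\varepsilon>0$, the solution of (\ref{eq:model}) becomes unbounded at some time $\tau<T$.
\end{theorem}

For $f=1+\cos x$, the condition $T>1$ says precisely that the deterministic value function has a kink.

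\begin{proof}
The function $q=-p$ is odd by uniqueness and solves $\partial_\tau q=qDq+\cM q$. On odd periodic functions, $\cM$ acts as a symmetric matrix indexed by $\Gamma_+$. Its off-diagonal entries are $\varepsilon^{-1}(\bar J(x-x')-\bar J(x+x'))$, where $\bar J$ is the periodization of $J$. They are non-negative, because the periodized Gaussian decreases with the distance from $2\pi\mathbb Z$. Hence $q>0$ on $\Gamma_+$ for as long as the solution exists.

Write $\langle g,\tilde g\rangle=\Delta\sum_{\Gamma_+}g\tilde g$. Take $\varphi$ from Lemma \ref{lem:weight}, with $a$ to be chosen, and set
\[
Y(\tau)=\frac{\bigl\langle\varphi,\log(q_\tau|g_a'|/\varphi)\bigr\rangle}{\langle\varphi,1\rangle}.
\]
The antisymmetry of $D$ gives
\[
\langle\varphi,1\rangle\,\dot Y=\langle-D\varphi,q\rangle+\langle\varphi/q,\cM q\rangle.
\]
By (\ref{eq:weight}) and Jensen's inequality, the first term is at least $(\alpha-Ch/a)\langle\varphi,1\rangle e^Y$ when $h/a$ is small.

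For the second term, let $\psi$ be the odd periodic extension of $\sqrt\varphi$ from $[0,\pi]$. It belongs to $H^1(\T)$. Apply
\[
\psi(x)^2\frac{q(x')}{q(x)}+\psi(x')^2\frac{q(x)}{q(x')}\ge2\psi(x)\psi(x')
\]
to each off-diagonal pair. Together with the Cauchy--Schwarz inequality and (\ref{eq:variance}), this gives
\[
\langle\varphi/q,\cM q\rangle\ge\langle\psi,\cM\psi\rangle
=-\frac{\Delta}{4\varepsilon}\sum_{z}J(z)\!\!\sum_{x\in\Gamma\cap[0,2\pi)}\!\!\bigl(\psi(x+z)-\psi(x)\bigr)^2
\ge-\frac\sigma2\int_0^\pi|\psi'|^2\dd x.
\]
Consequently, for every $\varepsilon$,
\begin{equation}\label{eq:Y}
\dot Y\ge(\alpha-Ch/a)\,e^Y-\frac{C\sigma}{h\langle\varphi,1\rangle}.
\end{equation}

It remains to evaluate $Y(0)$. For fixed $a$ and $c\to0$, the weight $\varphi$ stays bounded and tends to $g_a$ locally uniformly on $(0,\pi]$. Moreover, $\bigl|\log|f'g_a'|\bigr|\le C_a+2|\log\sin x|$. The Riemann sums therefore converge:
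\[
\langle\varphi,1\rangle\to\int_0^\pi g_a\,\dd x,\qquad
Y(0)\to Y_a=\frac{\int_0^\pi g_a\log(|f'g_a'|/g_a)\,\dd x}{\int_0^\pi g_a\,\dd x}.
\]
We factor
\[
\frac{|f'g_a'|}{g_a}=|f''(0)|\,\frac{s^2}{a^2+s^2}\,Q_a,\qquad
Q_a=\frac{|f'|\sin x}{|f''(0)|\,s^2}\left(1-\sqrt{\frac{a^2+s^2}{a^2+4}}\right)^{-1}.
\]
Assumption \ref{ass} gives $|\log Q_a|\le C(a+x)$ on $(0,\pi)$, uniformly in $a$. Since $g_a\le Ca/(a+x)$, both $\int g_a|\log Q_a|$ and $\int g_a\log(1+a^2/s^2)$ are $O(a)$. On the other hand, $\int g_a$ is of order $a\log(1/a)$. Thus $Y_a\to\log|f''(0)|$ as $a\to0$.

Fix $a$ and $\eta>0$ with $(1-2\eta)Te^{Y_a}>1$. For small $c$, the same inequality holds with $Y(0)$ in place of $Y_a$, and (\ref{eq:Y}) implies $\dot Y\ge(1-\eta)e^Y-\eta e^{Y(0)}$. Then $Y$ increases and $\dot Y\ge(1-2\eta)e^Y$. The lifespan of the solution is thus at most $e^{-Y(0)}/(1-2\eta)<T$. A polynomial differential equation has a finite lifespan only if its solution becomes unbounded.
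\end{proof}

\begin{remark}\label{rem:constant}
Already among smooth gauges, blow-up depends on the choice made. A constant reference control $u^{\rm ref}>\|f'\|_\infty$ in \cite[(38)]{OR} translates the lattice, and $p+u^{\rm ref}$ then solves the differential equation in (\ref{eq:model}). It stays positive and its sum is conserved, so it exists for all time.
\end{remark}

\subsection{General ensembles and regressions}

Theorem \ref{thm:blowup} uses symmetry and the form (\ref{eq:NW}) of the regression. The next result uses neither. We return to (\ref{eq:particles}) on the real line, with $M\ge2$ arbitrary initial positions. The $H_t^i$ may be any measurable functions of time. Let $\Phi_t$ denote the flow of $\dot x=b(x)$.

\begin{theorem}\label{thm:trap}
Let $b$ and $f$ have bounded continuous derivatives, and let $T,A,r,\eta>0$. There is $c>0$, independent of the ensemble and of $\varepsilon,\sigma>0$, with the following property. Suppose that $|H^i_t|\le L$ for all $i,t$, where $L\ge1$ and
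\[
\varepsilon\sigma L^2\log_2M\le A,\qquad\sigma L\log_2M\le c.
\]
If $\pm f'\ge\eta$ within distance $r$ of $\Phi_T(X_0^i)$, then $\pm P_0^i>0$.
\end{theorem}

\begin{proof}
Let $I_t$ be the Markov chain with generator $m_t$ and $I_0=i$, and put $Z_t=X_t^{I_t}$. The Feynman--Kac formula gives
\begin{equation}\label{eq:FK}
P_0^i=\mathbb E\left[\exp\left(\int_0^T\bigl(b'(Z_t)-H_t^{I_t}\bigr)\dd t\right)f'(Z_T)\right].
\end{equation}
The sum in (\ref{eq:particles}a) exactly compensates the jumps of $Z_t$. Hence $N_t=Z_t-Z_0-\int_0^tb(Z_s)\,\dd s$ is a compensated jump martingale. By Gronwall's lemma, $|Z_T-\Phi_T(X_0^i)|\le r$ unless $\sup_t|N_t|>r'$, where $r'=re^{-T\|b'\|_\infty}$.

Write $z=X_t^k-X_t^j$ for a jump from $j$ to $k$. Since $(a_t^j)^2=\Pi_t^{jj}\le1$, we have $\sum_k\Pi_t^{jk}e^{z^2/(2\varepsilon\sigma)}\le M$. With $\ell^2=2\varepsilon\sigma\log_2M$, Jensen's inequality gives $\sum_k\Pi_t^{jk}e^{z^2/\ell^2}\le2$. Also,
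\[
e^{\lambda z}-1-\lambda z\le\tfrac12\lambda^2z^2e^{|\lambda z|}\le\tfrac12\lambda^2\ell^2e^{\lambda^2\ell^2/2}e^{z^2/\ell^2}.
\]
The exponential martingale inequality with $\lambda=\pm\kappa L$ now yields
\[
\omega:=\mathbb P\Bigl(\sup_{t\le T}|N_t|>r'\Bigr)\le2\exp\bigl(-\kappa Lr'+2cT\kappa^2e^{\kappa^2A}L\bigr).
\]
By (\ref{eq:FK}),
\[
\pm P_0^i\ge(1-\omega)\,\eta\,e^{-(\|b'\|_\infty+L)T}-\omega\,\|f'\|_\infty e^{(\|b'\|_\infty+L)T}.
\]
This is positive for all $L\ge1$ if we first take $\kappa$ large and then $c$ small.
\end{proof}

\begin{remark}
Let $b=0$, and let $f$ have two wells of different depths. Consider starting points strictly between the shallow minimum and the barrier. For $\sigma=0$ and large $T$, the optimal control leads from these points to the deep well, by the Hopf--Lax formula. Under the conditions of Theorem \ref{thm:trap}, the computed control points the other way. This failure persists under $C^1$-small perturbations of $f$.
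\end{remark}

\section{Convergence above the threshold}\label{sec:upper}

The order $h$ in Theorem \ref{thm:blowup} cannot be improved. For a suitable $\varepsilon$ the scheme becomes monotone, and the argument of Crandall and Majda \cite{CM80} applies. We extend lattice functions to be constant on cells of length $\Delta$.

\begin{theorem}\label{thm:monotone}
In the model problem, let $K$ be the standard Gaussian, $\varepsilon\sigma=2h^2$, and $\sigma\ge3h\|f'\|_\infty$. Then (\ref{eq:model}) has a global solution with $|p|\le\|f'\|_\infty$. If in addition $\sigma\to0$ and $\Delta/h\to0$, then $p\to y^0$ in $C([0,T];L^1(\T))$ for every $T$.
\end{theorem}

\begin{proof}
The right-hand side of (\ref{eq:model}) is
\[
S[p](x)=\sum_z\bigl(\varepsilon^{-1}J(z)-p(x)d(-z)\bigr)\bigl(p(x+z)-p(x)\bigr).
\]
Poisson summation gives $\sum_ze^{-z^2/(4h^2)}\le\sqrt2\sum_ze^{-z^2/(2h^2)}$, and so $|d(z)|\le2e^{-1/2}J(z)/h$. Since $4e^{-1/2}<3$, all coefficients in $S$ are positive when $|p|\le\|f'\|_\infty$. This bound is therefore preserved. For two functions obeying it, monotonicity in the values away from $x$ gives
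\begin{equation}\label{eq:Kato}
\operatorname{sign}(p-\tilde p)\,(S[p]-S[\tilde p])\le S[\max(p,\tilde p)]-S[\min(p,\tilde p)].
\end{equation}
The scheme is conservative, because $S[p]=-\partial_xF[p]+\cM p$ with
\[
F[p](x)=\sum_{z>0}|d(z)|\int_0^zp(x-\xi)\,p(x-\xi+z)\,\dd\xi.
\]
Integrating (\ref{eq:Kato}) shows that the evolution is an $L^1$ contraction. Applied to translates in $x$ and in $\tau$, this bounds the total variation ${\rm TV}(p_\tau)$ and $\|\partial_\tau p\|_{L^1}$ by their initial values, which are uniformly bounded. The solutions are thus precompact in $C([0,T];L^1)$.

For any lattice function $g$, we have $\|F[g]-\alpha g^2/2\|_{L^1}\le Ch\|g\|_\infty{\rm TV}(g)$. By (\ref{eq:variance}), $\cM g\to0$ in distributions, uniformly for bounded $g$. Taking $\tilde p$ constant in (\ref{eq:Kato}) shows that every limit satisfies the entropy inequalities. It equals $y^0$ by Kruzhkov's uniqueness theorem \cite{Kruzhkov}.
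\end{proof}

\begin{remark}
For Gaussian kernels, product lattices and costs $\sum_kf_k(x_k)$, the multidimensional particle equations split into copies of (\ref{eq:model}). For such problems, Theorems \ref{thm:blowup} and \ref{thm:monotone} hold in every dimension.
\end{remark}

\section{A Brownian gauge}\label{sec:brownian}

We keep the periodic control problem with $b=0$ and now set $\sigma=0$. In (\ref{eq:MP}), we formally choose $\beta_t=-P_t-\sqrt2\,\dot B_t$. The states are then Brownian motions on $\T$, and the equations are still decoupled. We start the particles independently from the uniform law. By reversibility, they are independent stationary Brownian motions in the reversed time as well. From now on, all quantities are indexed by $\tau$.

As long as $y=y^0$ is smooth, It\^o's formula shows that $P=y(X)$ satisfies $\dd P=(y''-y'P)\,\dd\tau+y'\,\dd X$. Replacing $y$ by the regression (\ref{eq:NW}) defines the particle method
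\begin{equation}\label{eq:brownian}
\dd P^i=\bigl(\breve y''(X^i)-\breve y'(X^i)P^i\bigr)\dd\tau+\breve y'(X^i)\,\dd X^i,\qquad \dd X^i=\sqrt2\,\dd W^i,
\end{equation}
with $P_0^i=f'(X_0^i)$ and independent standard Brownian motions $W^i$.

\begin{theorem}\label{thm:brownian}
Let $K$ be the standard Gaussian, $f\in C^\infty(\T)$, and $T,\eta>0$. Then
\[
\lim_{h\to0}\,\liminf_{M\to\infty}\,\mathbb P\Bigl(\text{(\ref{eq:brownian}) has a solution on $[0,T]$ and }\|\breve y-y^0\|_{L^2((0,T)\times\T)}\le\eta\Bigr)=1.
\]
\end{theorem}

\subsection{The mean-field equation}

Put $K_h=h^{-1}K(\cdot/h)$ and $\Lambda g=g-K_h*g$. We will see that the conditional mean of the co-state solves
\begin{equation}\label{eq:MF}
\partial_\tau p+p\,(K_h*p)_x=\Lambda p_{xx},\qquad p_0=f'.
\end{equation}
The left-hand side is the continuum form of the advection in (\ref{eq:model}). The right-hand side would vanish for an exact regression.

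The mean of $p$ remains zero. Write $\|\cdot\|$ for the norm of $L^2(\T)$, let $V$ be the primitive of $p$ with mean zero, and set
\[
w=\Lambda p,\qquad \mu(x)=\frac12\int_{\mathbb R}K_h(z)\bigl(p_x(x)-p_x(x-z)\bigr)^2\dd z,\qquad \cD=\int_\T\mu=\int_\T p_xw_x.
\]
Since $p_xw_x=\frac12\Lambda(p_x^2)+\mu$, equation (\ref{eq:MF}) gives
\begin{subequations}\label{eq:laws}
\begin{align}
\partial_\tau p+(p^2/2)_x&=w_{xx}+(pw)_x-p_xw,\\
\partial_\tau(p^2/2)+(p^3/3)_x&=E-\mu,\qquad E=p^2w_x+(pw_x)_x-\tfrac12\Lambda(p_x^2).
\end{align}
\end{subequations}
For a smooth periodic function $\Psi$, integration by parts yields
\begin{equation}\label{eq:E}
\int_\T\Psi E=\int_\T\Bigl(-\Psi_xp^2w-2\Psi pp_xw+(\Psi_xp)_xw-\tfrac12p_x^2\Lambda\Psi\Bigr).
\end{equation}
The error terms will be controlled by
\[
\cR=\min\bigl\{\|p\|_\infty\|w\|,\|p\|\|w\|_\infty\bigr\}\|p_x\|+\|p_x\|\|w\|+\|\Lambda V\|_\infty\|p_x\|^2.
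\]

\begin{lemma}\label{lem:energy}
For small $h$, equation (\ref{eq:MF}) has a smooth solution on $[0,T]$. With $C$ independent of $h$, it satisfies
\[
\sup_{\tau\le T}\|p\|+\int_0^T\cD\,\dd\tau\le C,\qquad\int_0^T\cR\,\dd\tau\le Ch^{1/4}.
\]
\end{lemma}

\begin{proof}
This semilinear heat equation has a smooth local solution. The solution can be continued while $\|p\|$ is bounded, since all derivatives of $K_h*p$ are then bounded. We work on an interval on which $\|p\|\le\|f'\|+1$.

The symbol $1-e^{-h^2n^2/2}$ of $\Lambda$ is comparable to $\min(1,h^2n^2)$. Therefore
\begin{equation}\label{eq:symbol}
\|w\|^2\le h^2\cD,\qquad\|w_x\|^2\le\cD,\qquad\|\Lambda V\|\le h^2\|p_x\|,\qquad\|p_x\|^2\le C\bigl(\cD+h^{-1}\cD^{1/2}\bigr).
\end{equation}
The last bound follows by splitting at $|n|=1/h$ and using the Cauchy--Schwarz inequality on the low modes. We also use $\|g\|_\infty^2\le2\|g\|\|g_x\|$ for functions of mean zero.

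If $\cD\le h^{-2}$, then $\|p_x\|\le Ch^{-1/2}\cD^{1/4}$. The first entry of the minimum gives
\[
\cR\le C\bigl(h\|p_x\|^{3/2}\cD^{1/2}+h\|p_x\|\cD^{1/2}+h^{3/2}\|p_x\|^{5/2}\cD^{1/4}\bigr)\le C\bigl(h^{1/4}\cD^{7/8}+h^{1/2}\cD^{3/4}\bigr).
\]
If $\cD>h^{-2}$, then $\|p_x\|^2\le C\cD$. Moreover, $\|w\|_\infty^2\le2h\cD$, and $\|\Lambda V\|_\infty\le Ch^{1/2}$ because $V$ is uniformly $\frac12$-H\"older. The second entry of the minimum gives $\cR\le Ch^{1/2}\cD$.

In both cases $\cR\le Ch^{1/4}(1+\cD)$. Taking $\Psi=1$ in (\ref{eq:E}), we obtain
\[
\frac12\frac{\dd}{\dd\tau}\|p\|^2+\cD\le2\cR\le Ch^{1/4}(1+\cD).
\]
For small $h$, the norm $\|p\|$ cannot reach $\|f'\|+1$ by time $T$, and the claims follow.
\end{proof}

We need the following result of De Lellis, Otto and Westdickenberg \cite[Section 2]{DOW}. Suppose that $p\in L^4_{\rm loc}$ satisfies
\begin{equation}\label{eq:DOW}
\partial_\tau p+(p^2/2)_x=0,\qquad\partial_\tau(p^2/2)+(p^3/3)_x\le0
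\end{equation}
in distributions on an open set. Then a continuous potential $\tilde v$ with $\tilde v_x=p$ and $\partial_\tau\tilde v=-p^2/2$ is a viscosity solution of $\partial_\tau\tilde v+\tilde v_x^2/2=0$ on that set.

\begin{lemma}\label{lem:limit}
As $h\to0$, the solutions of (\ref{eq:MF}) converge to $y^0$ in $L^4((0,T)\times\T)$.
\end{lemma}

\begin{proof}
For $0<r\le\pi$, let $A_r$ denote averaging over $[x-r,x+r]$ and put $\Psi=(I-A_r)V$. Then $\|\Psi\|_\infty\le C\sqrt r$. By (\ref{eq:laws}a),
\[
\partial_\tau\Psi=(I-A_r)(-p^2/2+e),\qquad e=w_x+pw-\int_0^xp_xw.
\]
The function $e$ is periodic, since $\int_\T p_xw=0$. We combine this with (\ref{eq:laws}b) and the identity
\[
\tfrac13(\xi-\zeta)(\xi^3-\zeta^3)-\tfrac14(\xi^2-\zeta^2)^2=\tfrac1{12}(\xi-\zeta)^4
\]
to obtain
\begin{multline*}
\frac{\dd}{\dd\tau}\int_\T\frac{\Psi p^2}2=\frac1{48r}\int_{-r}^r\int_\T\bigl(p(x+z)-p(x)\bigr)^4\dd x\,\dd z\\
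+\int_\T\frac{p^2}2(I-A_r)e+\int_\T\Psi E-\int_\T\Psi\mu.
\end{multline*}
The last integral is at most $C\sqrt r\,\cD$ in modulus.

The two integrals before it are at most $C\cR$ in modulus. To see this, integrate the term $w_x$ in $e$ by parts, and use (\ref{eq:E}) with $\Psi_x=(I-A_r)p$. Up to bounded factors and translations of the individual factors, four kinds of terms occur:
\begin{itemize}
\item $\int|pp_xw|$, which is bounded by the first term of $\cR$;
\item $\int|p|^3|w|\le\|p\|_\infty^2\|p\|\|w\|\le C\|p_x\|\|w\|$;
\item $\|p\|^2\int|p_xw|\le C\|p_x\|\|w\|$;
\item $\int p_x^2|\Lambda V|\le\|\Lambda V\|_\infty\|p_x\|^2$.
\end{itemize}
Integration in time, Lemma \ref{lem:energy} and Jensen's inequality now give
\begin{equation}\label{eq:L4}
\|p-A_rp\|_{L^4((0,T)\times\T)}^4\le C\bigl(\sqrt r+h^{1/4}\bigr).
\end{equation}
For fixed $r$, the functions $A_rp$ are bounded in $L^\infty(0,T;H^1)$. By (\ref{eq:laws}a), their time derivatives are bounded in $L^1(0,T;H^{-2})$. They are precompact in $L^4$ by the Aubin--Lions lemma \cite[Corollary 4]{Simon}. With (\ref{eq:L4}), every sequence $h\to0$ has a subsequence along which $p$ converges in $L^4$, say to $\hat p$.

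The right-hand side of (\ref{eq:laws}a) tends to zero in distributions, by (\ref{eq:symbol}) and Lemma \ref{lem:energy}. For a fixed smooth $\Psi$, the integral (\ref{eq:E}) is bounded by $C(\|w\|_\infty+\cR+h^2\|p_x\|^2)$, whose time integral also tends to zero. Since $\mu\ge0$, the limit $\hat p$ satisfies (\ref{eq:DOW}), with initial value $f'$ in the weak sense.

The potential $\tilde v=f-\frac12\int_0^\tau\hat p^2$ has $\tilde v_x=\hat p$. It is bounded in $H^1(\T)$ and Lipschitz in time with values in $L^1(\T)$, hence continuous on $[0,T]\times\T$. By the result quoted above, it is a viscosity solution with initial value $f$. Uniqueness \cite{CL83} gives $\hat p=y^0$.
\end{proof}

\subsection{The particle approximation}

\begin{proof}[Proof of Theorem \ref{thm:brownian}]
Fix a small $h$, let $p$ solve (\ref{eq:MF}), and put $\bar y=K_h*p$. By Lemma \ref{lem:limit}, $\bar y\to y^0$ in $L^2$ as $h\to0$. It suffices to show that $\breve y\to\bar y$ in probability as $M\to\infty$. We use the standard coupling \cite{Sznitman}, with constants that may depend on $h$.

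Let $\bar P^i$ solve (\ref{eq:brownian}) with $\bar y$ in place of $\breve y$. The pairs $(X^i,\bar P^i)$ are independent and identically distributed, and $\kappa=\mathbb E\sup_{\tau\le T}|\bar P^1_\tau|^2$ is finite. By It\^o's formula, the signed measure $\nu_\tau(g)=2\pi\,\mathbb E[\bar P_\tau^1g(X_\tau^1)]$ is a weak solution of
\[
\partial_\tau\nu=\nu_{xx}-\bar y_x\nu+\bar y_{xx}-2\bar y_{xx},\qquad\nu_0=f'.
\]
The last term comes from the covariation of $\bar P^1$ and $X^1$. The function $p$ solves the same linear equation, so $\nu=p\,\dd x$.

Let $\bar K$ be the periodization of $K_h$. It follows that the summands in
\[
\zeta_\tau(x)=\frac1M\sum_j\bar K(x-X_\tau^j)\bigl(\bar P^j_\tau-\bar y_\tau(x)\bigr)
\]
have mean zero. The embedding $H^3\subset C^2$ gives $\mathbb E\|\zeta_\tau\|_{C^2}^2\le C/M$. Put $Z=M^{-1}\sum_j(P^j-\bar P^j)^2$. Since $\bar K$ is smooth and bounded below by a positive constant,
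\begin{equation}\label{eq:coupling}
\|\breve y-\bar y\|_{C^2}^2\le C\bigl(Z+\|\zeta\|_{C^2}^2\bigr).
\end{equation}

Let $\tau_*$ be the first time at which $Z\ge1$ or $M^{-1}\sum_j|\bar P^j|^2\ge\kappa+1$. Until then, $M^{-1}\sum_j|P^j|^2$ is bounded, so the solution exists. By It\^o's formula and (\ref{eq:coupling}), the drift of $Z$ is at most $C(Z+\|\zeta\|^2_{C^2})$ before $\tau_*$. Gronwall's lemma gives $\mathbb EZ_{\min(\tau,\tau_*)}\le C/M$ for $\tau\le T$.

Stopping by time $T$ through the first condition thus has probability at most $C/M$. The probability of stopping through the second tends to zero by the law of large numbers. Finally, (\ref{eq:coupling}) gives
\[
\mathbb E\int_0^{\min(T,\tau_*)}\|\breve y-\bar y\|_{C^2}^2\,\dd\tau\le C/M,
\]
which completes the proof.
\end{proof}

\section{Conclusions}

The gauge invariance of the McKean--Pontryagin equations can be lost under kernel regression, even as the bandwidth tends to zero. For the periodic model problem in the decoupling gauge, the smallest admissible diffusion is of the order of the bandwidth, and the co-states can blow up below it. With Brownian particles of the same uniform law, Gaussian regression needs no diffusion in the control problem.

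Theorem \ref{thm:brownian} concerns an iterated limit and makes no claim about computational cost. We have not proved convergence for non-separable problems in several dimensions. It also remains open whether a smooth gauge, such as the one in Remark \ref{rem:constant}, recovers the viscosity solution when $\sigma/h\to0$.

\end{document}
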